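# A Short Proof of the Convergence Rate for Policy Optimization by Back-propagating through a Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradients can be computed by differentiating rollouts of a learned model. Li et al. (2022) bounded the convergence rate of this method and showed that its error floor depends on the model's gradient error as well as its prediction error. Their analysis rests on ten lemmas. We prove the convergence theorem directly, in three displays, by comparing each update with the policy gradient from $\tau$ iterations earlier. One comparison of two rollouts then supplies both the bias bound and the smoothness that the theorem needs. Two coefficients of the published inequality must be corrected, as we show by a counterexample. We prove the corrected inequality, with the same rate and the same floor.

## 1 Introduction

A differentiable model of the environment lets an agent obtain policy gradients by the chain rule (Heess et al., 2015; Clavera et al., 2020). These gradients depend on the model's derivatives, which training for prediction does not control.

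Li et al. (2022) quantify the consequence. Their main result, Theorem 2, says that gradient ascent with Markovian data reaches a stationary point up to a floor $\epsilon_M^2$, where $\epsilon_M$ is the policy gradient bias. Their Theorem 1 bounds $\epsilon_M$ linearly in the prediction and gradient errors of the model.

Their proof expands the objective at the current iterate, which is correlated with the current data. This creates a noise sum that must be split and re-indexed in a separate lemma. A quadratic inequality for the gradient norm must then be solved. The bias is estimated successively for states, state Jacobians, value gradients and policy gradients, and smoothness is imported from other papers.

We use the gradient at an older iterate from the first line, so the noise sum never appears. Our contributions are as follows.

1. We prove the convergence theorem with no auxiliary lemma, for arbitrary non-increasing step sizes.
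2. We derive the bias bound and the smoothness of the objective from the same inequality. It needs neither contracting dynamics nor a bounded state space.
3. We identify two coefficients of the published bound that cannot hold as printed.

## 2 Preliminaries

**Reinforcement Learning:** States lie in $\mathcal S\subseteq\mathbb R^d$, the policy parameter $\phi$ ranges over a Euclidean space, and $0\le\gamma<1$. A rollout is given by
$$a_i=\pi_\phi(s_i,\eta_i),\qquad s_{i+1}=f(s_i,a_i,\zeta_i),$$
where the noise variables $\omega=(\eta_i,\zeta_i)_{i\ge0}$ are mutually independent. The return is $R=\sum_i\gamma^i r(s_i,a_i,\zeta_i)$, and $J(\phi)=\mathbb E R$ with $s_0\sim p_0$. Rewards lie in $[0,r_{\max}]$, so $0\le J\le U_J:=r_{\max}/(1-\gamma)$.

**Policy Gradient through the Model:** For $z=(s,\phi)$, let $f_i(z)$ and $r_i(z)$ be the next state and the reward at step $i$, with the policy substituted for the action. Along a rollout put
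$$z_i=(s_i,\phi),\qquad u_i=\frac{dz_i}{d\phi},\qquad A_i=Df_i(z_i),\qquad b_i=Dr_i(z_i).$$
The chain rule gives the state derivatives and the rollout gradient $G$:
$$\frac{ds_0}{d\phi}=0,\qquad \frac{ds_{i+1}}{d\phi}=A_iu_i,\qquad G:=\sum_{i\ge0}\gamma^i b_iu_i. \tag{1}$$
A tilde marks the same objects for the learned model $(\tilde f,\tilde r)$, which has the same state space and noise. At iteration $t$ the algorithm receives a datum $\xi_t$, computes a model gradient $\tilde G_t$ at $\phi_t$, and sets
$$\phi_{t+1}=\phi_t+\alpha_t\tilde G_t. \tag{2}$$
The step sizes are deterministic, with $\alpha_0\ge\alpha_1\ge\dots\ge0$ and $\alpha_1>0$.

**Notations:** Norms are Euclidean or operator norms. The model errors satisfy, at every $(s,a)$,
$$\mathbb E\|\tilde f-f\|\le\epsilon_f,\qquad \mathbb E\|D\tilde f-Df\|\le\epsilon_f^g,\qquad \mathbb E\|D\tilde r-Dr\|\le\epsilon_r^g. \tag{3}$$
A Lipschitz constant of a $C^1$ map is understood to bound its derivative too. We set $d_{TV}(P,Q)=\int|dP-dQ|$; for the other common normalization, replace $m$ by $2m$ below. A label such as (L8) refers to Equation 8 of Li et al. (2022).

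## 3 Related Work

**Gradient methods with Markovian data:** Telescoping a smoothness inequality is the standard route to nonconvex rates (Ghadimi & Lan, 2013). The index shift used by Li et al. appears in Duchi et al. (2012). Conditioning one mixing time into the past is used by Bhandari et al. (2018), Sun et al. (2018) and Doan et al. (2020). Closest to our argument is Even (2023), who introduces a delay and applies the analysis of delayed and biased SGD. His nonconvex theorem allows unbounded gradients, but has a constant step size and no model bias.

**Biased gradients:** Sun et al. allow errors $e_t$ with $\sum_t\alpha_t\|e_t\|<\infty$, which excludes a persistent bias. Karimi et al. (2019) allow one, using a Poisson equation and further step-size conditions. Absorbing a bias by Young's inequality is standard; see Ajalloeian & Stich (2020).

**Errors of back-propagated gradients:** Clavera et al. (2020), Zhang et al. (2023) and Westenbroek et al. (2023) bound these errors for finite rollouts. Our Lemma 2 uses variation of constants, which Chen (2026) also applies to errors in state sensitivities. Our Lemma 1 is the "Lady Windermere's fan" argument of numerical analysis (Hairer et al., 1993).

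None of these devices is new. Our contribution is an arrangement of them that removes the intermediate estimates. The proofs invoke no result from these papers.

## 4 Convergence Analysis with Model Gradient Error

### 4.1 Bias and Convergence Rate

We begin with the bias. All proofs are in Appendix A.

**Assumption 1** (Regularity). *The maps $f,r,\tilde f,\tilde r$ are $C^1$ and Lipschitz in $(s,a)$, and the policy is $C^1$ and Lipschitz in $(s,\phi)$. The derivatives of $f$, $r$ and the policy are Lipschitz. All constants are uniform in the noise.*

By the chain rule, these constants determine one Lipschitz constant $L$ for all of $z\mapsto(s,\pi_\phi(s,\eta_i))$, $f_i$, $r_i$, $\tilde f_i$, $\tilde r_i$, $Df_i$ and $Dr_i$.

**Assumption 2** (Stability). *In both models, for every $\phi$, $\omega$ and $j\le i$, the map $s_j\mapsto s_i$ is $L_1$-Lipschitz.*

Write $K=LL_1$, $\kappa_i=1+Ki$ and $\Lambda=\gamma K/(1-\gamma)$. Define the finite constants
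$$C_6=L\sum_i\gamma^i\kappa_i,\quad C_7=\Lambda C_6,\quad C_8=(1+\Lambda)K\sum_i i\gamma^i\kappa_i,\quad C_9=(1+\Lambda)L\sum_i\gamma^i\kappa_i^2 .$$

**Theorem 1.** *Under Assumptions 1 and 2, for every $\phi$ and $s_0$,*
$$\mathbb E\|\tilde G-G\|\le C_6\epsilon_r^g+C_7\epsilon_f^g+C_8\epsilon_f. \tag{4}$$
*Moreover, $\|G\|,\|\tilde G\|\le C_6$, the map $\phi\mapsto G$ is $C_9$-Lipschitz, and $\nabla J=\mathbb E G$ when $s_0\sim p_0$.*

**Remark:** In Li et al., $C_8$ can be chosen independently of time and of $\epsilon_f$ only when the dynamics contract. Here that restriction is absent.

We turn to the iterates. Let $\mathcal F_t$ be the history just before $\tilde G_t$ is computed, including $\phi_t$ and $\xi_t$. Let $g(\phi,\xi)$ be the mean true-model gradient for the datum $\xi$. Define the bias by
$$\beta_t=\mathbb E[\tilde G_t\mid\mathcal F_t]-g(\phi_t,\xi_t),\qquad \epsilon_M^2=\sup_t\mathbb E\|\beta_t\|^2 .$$

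**Assumption 3** (Sampling).

*(a) There are probability laws $\mu_\phi$ and constants $m\ge0$, $\rho\in(0,1)$ such that, for all $\phi$, $k\ge1$ and $\tau\ge0$,*
$$\nabla J(\phi)=\int g(\phi,\xi)\,\mu_\phi(d\xi),\qquad d_{TV}\big(P(\xi_{k+\tau}\in\cdot\mid\mathcal F_k),\mu_{\phi_k}\big)\le m\rho^\tau .$$

*(b) The maps $\nabla J$ and $g(\cdot,\xi)$ are bounded by $L_J$ and are $L_J^g$-Lipschitz. Also $\|\tilde G_t\|\le L_J$ and $\mathbb E\|\tilde G_t\|^2\le L_R^2$.*

**Theorem 2.** *Under Assumption 3, for all integers $T>\tau\ge0$, the iterates (2) satisfy*
$$\min_{1\le t\le T-\tau}\mathbb E\|\nabla J(\phi_t)\|^2\le\frac{2}{\sum_{t=1}^T\alpha_t}\Big(U_J+\tfrac12\tau\alpha_0L_J^2+\sum_{t=1}^T\alpha_t^2\big(2L_J^2L_J^g\tau+\tfrac12L_J^gL_R^2\big)\Big)+2L_J^2m\rho^\tau+\epsilon_M^2. \tag{5}$$

**Remark:** Suppose each rollout uses fresh noise and starts at $\xi_t$, where $(\xi_t)$ is an independent, uniformly ergodic chain with stationary law $p_0$. Then $g=\mathbb E_\omega G$. Theorem 1 verifies Assumption 3 with $L_J=L_R=C_6$ and $L_J^g=C_9$, and it bounds $\epsilon_M$ by the right side of (4). Taking $\alpha_t=t^{-1/2}$ and $\tau=\lceil\log T/\log(1/\rho)\rceil$ gives the bound
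$$O\big(\log^2T/\sqrt T\big)+(C_6\epsilon_r^g+C_7\epsilon_f^g+C_8\epsilon_f)^2 .$$

### 4.2 Relation to the Published Statement

**Hypotheses:** We state the assumptions in the form in which Li et al. use them.

- Assumption 2 is their Assumption 2 as applied in (L51)–(L52), that is, along trajectories of both models.
- Assumption 3(a) is (L21) together with the mixing bound used in (L73)–(L74). They take a single law $\mu$.
- The bounds in Assumption 3(b) are those used in (L39), (L42) and (L65)–(L68).
- By Jensen's inequality, our $\epsilon_M$ is at most the root-mean-square error used in (L37).

They do not list Lipschitz continuity of the policy's derivative, but the bias bound fails without it (Appendix B.2).

**Conclusion:** The printed inequality (L8) is
$$\min_{0<t<T}\mathbb E\|\nabla J(\phi_t)\|^2\le\frac{2}{\sum_{t=1}^T\alpha_t}\Big(2U_J+2\tau\alpha_0L_J^2+\sum_{t=1}^T\alpha_t^2\big(L_J^2\,\underline{(L_J^g)^2}\,\tau+L_J^gL_R^2\big)\Big)+2\,\underline{L_J}\,m\rho^\tau+\epsilon_M^2. \tag{6}$$
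For Markovian data, each underlined factor makes this statement false (Appendix B.1). We replace them by $2L_J^g$ and $L_J^2$, respectively.

Both replacements restore omissions in the original proof. That proof obtains $L_J^2L_J^g\tau$ in (L39), but the shift in (L62)–(L64) moves only one factor of the inner product. Moving the other doubles this coefficient. The step from (L72) to (L73) drops the bound $L_J$ on the integrand.

Theorem 2 implies the corrected (6) for all $T\ge2$ and $\tau\ge0$:

- For $1\le\tau<T$, compare term by term.
- For $\tau\ge T$, the right side is at least $L_J^2$, which bounds the left side.
- For $\tau=0$, apply (5) at $T-1$ and use $\sum_{t=1}^{T-1}\alpha_t\ge\frac12\sum_{t=1}^T\alpha_t$.

The uncorrected (6) follows whenever $L_J\le1$ and $L_J^g\ge2$. It also follows, for all values of the constants, when every rollout starts afresh from $p_0$. In that case take $\xi_t$ constant and $g=\nabla J$, and use the last case above with $m=0$.

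## 5 Conclusions and Future Work

The corrected convergence theorem follows from one delayed ascent inequality. The model enters only through one comparison of rollouts. It would be useful to relax the pathwise stability in Assumption 2 to a moment condition.

## A Proofs of the Theorems

Theorem 1 uses two deterministic lemmas. In both, Assumptions 1 and 2 hold and $\omega$ is fixed.

**Lemma 1.** *Let $(s_i)$ be a true rollout with parameter $\phi$. Every sequence $(s_i')$ in $\mathcal S$ with $s_0'=s_0$ satisfies*
$$\|s_i'-s_i\|\le L_1\sum_{j<i}\|s_{j+1}'-f_j(s_j',\phi)\| .$$
*In particular, $\phi\mapsto z_i$ is $\kappa_i$-Lipschitz, so $\|u_i\|\le\kappa_i$. The same holds in the learned model.*

**Lemma 2.** *Compare a true rollout with a primed rollout of either model, having any parameter and start state. Then*
$$\|G'-G\|\le\sum_{i\ge0}\gamma^i\kappa_i\big(\|b_i'-b_i\|+\Lambda\|A_i'-A_i\|\big).$$

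### A.1 Proof of Theorem 1

We apply Lemma 2 twice, first changing the model and then changing the parameter.

The noise $\zeta_i$ is independent of $(\tilde s_i,\tilde a_i)$, so (3) applies at that random point. Lemma 1 with $s'=\tilde s$ therefore gives $\mathbb E\|\tilde z_i-z_i\|\le iL_1\epsilon_f$. Hence
$$\mathbb E\|\tilde A_i-A_i\|\le\mathbb E\|D\tilde f_i(\tilde z_i)-Df_i(\tilde z_i)\|+L\,\mathbb E\|\tilde z_i-z_i\|\le L\epsilon_f^g+iK\epsilon_f .$$
In the same way, $\mathbb E\|\tilde b_i-b_i\|\le L\epsilon_r^g+iK\epsilon_f$. Lemma 2 now gives (4).

For two true rollouts from the same state with parameters $\phi$ and $\phi'$, Lemma 1 bounds both $\|A_i'-A_i\|$ and $\|b_i'-b_i\|$ by $L\kappa_i\|\phi'-\phi\|$. Lemma 2 gives the Lipschitz constant $C_9$.

Finally, $\|b_iu_i\|\le L\kappa_i$ in both models. The series in (1) thus converges uniformly and is bounded by $C_6$. So $G=dR/d\phi$, and bounded convergence gives $\nabla J=\mathbb EG$. $\square$

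### A.2 Proof of Theorem 2

We measure each step against the gradient from $\tau$ iterations earlier. Fix $1\le k\le T-\tau$ and put
$$t=k+\tau,\qquad h=\nabla J(\phi_k),\qquad \delta=\tau\alpha_kL_J^gL_J^2 .$$
Since $\|\phi_t-\phi_k\|\le\tau\alpha_kL_J$ and $\alpha_t\le\alpha_k$, Lipschitz continuity of $\nabla J$ gives
$$J(\phi_{t+1})-J(\phi_t)=\alpha_t\int_0^1\big\langle\nabla J(\phi_t+v\alpha_t\tilde G_t),\tilde G_t\big\rangle\,dv\ \ge\ \alpha_t\Big(\langle h,\tilde G_t\rangle-\delta-\tfrac12\alpha_kL_J^g\|\tilde G_t\|^2\Big). \tag{7}$$
Next,
$$\begin{aligned}\mathbb E\langle h,\tilde G_t\rangle&=\mathbb E\langle h,g(\phi_t,\xi_t)\rangle+\mathbb E\langle h,\beta_t\rangle\\&\ge\mathbb E\langle h,g(\phi_k,\xi_t)\rangle-\delta-\tfrac12\mathbb E\|h\|^2-\tfrac12\epsilon_M^2\\&\ge\tfrac12\mathbb E\|h\|^2-L_J^2m\rho^\tau-\delta-\tfrac12\epsilon_M^2 .\end{aligned} \tag{8}$$
The first line conditions on $\mathcal F_t$. The second uses Lipschitz continuity of $g$ and Young's inequality. The third uses Assumption 3(a): given $\mathcal F_k$, the function $\xi\mapsto\langle h,g(\phi_k,\xi)\rangle$ is fixed, is bounded by $L_J^2$, and has $\mu_{\phi_k}$-mean $\|h\|^2$.

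Let $\Delta$ be the minimum in (5), so that $\Delta\le\mathbb E\|h\|^2\le L_J^2$. Substituting (8) into the expectation of (7) gives
$$\alpha_t\Delta\le2\,\mathbb E\big[J(\phi_{t+1})-J(\phi_t)\big]+\alpha_k^2L_J^g\big(4\tau L_J^2+L_R^2\big)+\alpha_t\big(2L_J^2m\rho^\tau+\epsilon_M^2\big). \tag{9}$$
Sum over $k=1,\dots,T-\tau$. The first term on the right telescopes to at most $2U_J$. Add $\sum_{t=1}^{\tau}\alpha_t\Delta\le\tau\alpha_0L_J^2$ and divide by $\sum_{t=1}^T\alpha_t$ to obtain (5). $\square$

### A.3 Proofs of the Lemmas

*Proof of Lemma 1.* Let $y_j$ be the state reached at time $i$ by starting from $s_j'$ at time $j$. Then $y_0=s_i$ and $y_i=s_i'$. The points $y_{j+1}$ and $y_j$ are the images of $s_{j+1}'$ and $f_j(s_j',\phi)$ under the same $L_1$-Lipschitz map. Summing $\|y_{j+1}-y_j\|$ proves the inequality.

If $(s_i')$ is the rollout with parameter $\phi'$, each summand is at most $L\|\phi'-\phi\|$. Thus $\|z_i'-z_i\|\le(1+Ki)\|\phi'-\phi\|$. $\square$

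*Proof of Lemma 2.* The parameter block of both $u_i'$ and $u_i$ is the identity, so $u_i'-u_i=\binom{e_i}{0}$ with $e_0=0$. By (1),
$$e_{i+1}=\frac{\partial s_{i+1}}{\partial s_i}e_i+(A_i'-A_i)u_i',\qquad\text{hence}\qquad e_i=\sum_{j<i}\frac{\partial s_i}{\partial s_{j+1}}(A_j'-A_j)u_j' .$$
Assumption 2 and $\|u_j'\|\le\kappa_j$ now give
$$\|b_i'u_i'-b_iu_i\|\le\kappa_i\|b_i'-b_i\|+L\|e_i\|\le\kappa_i\|b_i'-b_i\|+K\sum_{j<i}\kappa_j\|A_j'-A_j\| .$$
Multiply by $\gamma^i$, sum over $i$, and use $K\sum_{i>j}\gamma^i=\Lambda\gamma^j$. $\square$

## B Complements on the Published Statement

The proofs above do not depend on this appendix.

### B.1 A Counterexample to the Printed Coefficients

Fix $B,H>0$, $0<\gamma\le1/25$ and an integer $n\ge600$. Put $c=6/n$ and $\rho=2^{-1/n}$. On $\mathcal S=[-1,1]$, the state stays in place with probability $\rho$ and is otherwise replaced by a fair random sign. Let $p_0$ be uniform on $\{\pm1\}$, and let the start states $\xi_t$ be an independent stationary run of this chain. Take an exact model, the policy $a=\phi$, step sizes $\alpha_t=c/H$, and
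$$r(s,a)=(1-\gamma)\frac{B^2}{H}\Big(1+\cos\Big(\frac{Ha}{B}-\frac{\pi s}{4}\Big)\Big).$$
Our assumptions and those of Li et al. hold with $L_J=L_R=B$, $L_J^g=H$, $m=2$ and $\epsilon_M=0$.

Put $\theta_t=\pi/4-H\phi_t/B$ and start at $\theta_1=0$. Then
$$|\nabla J(\phi_t)|^2=\tfrac12B^2\sin^2(\pi/4-\theta_t),\qquad\theta_{t+1}=\theta_t-c\big(w_t\sin\theta_t-(1-w_t)\cos\theta_t\big),$$
where $w_t=(1-\gamma)\sum_{i:s_i=1}\gamma^i$ is computed on the $t$-th rollout. Thus $\theta_t$ stays in $[0,\pi/2]$. If $\xi_t=1$, then $w_t\ge1-\gamma$ and $\theta_{t+1}\le(1-c/2)\theta_t+2c\gamma$.

With probability at least $\rho^n/2=1/4$, the $\min(n,t-1)$ data preceding time $t$ all equal $1$. On that event $\theta_t\le\frac\pi2e^{-3}+4\gamma<\frac\pi{12}$. Therefore
$$\mathbb E|\nabla J(\phi_t)|^2\ge B^2/32\qquad\text{for every }t.$$

As $T\to\infty$, the right side of (6) tends to $B^2(2c\tau H+2c+4\rho^\tau/B)$. This can be made smaller than $B^2/32$ in two ways.

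- Given $B$, take $n=600$, then $\tau$ large, then $H$ small. This refutes the factor $(L_J^g)^2$.
- Given $H$, take $\tau=1$, then $n$ large, then $B$ large. This refutes the factor $L_J$.

Each violation persists if only the other factor is corrected.

### B.2 The Policy Must Be Smooth

For $0<\theta\le1$, take $\mathcal S=[0,1]$, $f\equiv0$, $\tilde f\equiv\theta$, $r=\tilde r=1+a$ and $\pi_\phi(s)=\theta\sin((s+\phi)/\theta)$. The Lipschitz constants listed by Li et al. do not depend on $\theta$. Both gradient errors vanish, and $\epsilon_f=\theta$. Yet at $s_0=\phi=0$,
$$G-\tilde G=\frac{\gamma(1-\cos1)}{1-\gamma}\qquad\text{for every }\theta .$$
So for $\gamma>0$, no $C_8$ depending only on those constants and $\gamma$ can satisfy (4).

### B.3 Data Generated by the Changing Policy

Lemma 5 of Li et al. treats the data as one fixed chain. Suppose instead that $\xi_{t+1}$ is obtained from $\xi_t$ by one environment step under $\pi_{\phi_t}$, with $g=\mathbb E_\omega G$. Keep Assumptions 1–3, but require the mixing bound only for each fixed policy. The frozen-chain device of Zou et al. (2019) extends our proof to this case.

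Let $\xi_t^\circ$ be the state reached from $\xi_k$ with the same noise and the policy held at $\phi_k$. Lemma 1 gives $\|\xi_t-\xi_t^\circ\|\le K\tau^2\alpha_kL_J$. By Lemma 2 and Assumption 2, $g$ is $(1+\Lambda)L_1C_6$-Lipschitz in the start state. Replace $\xi_t$ by $\xi_t^\circ$ before the last line of (8), where fixed-policy mixing now applies. Then (5) holds with $(1+\Lambda)KL_1C_6L_J^2\tau^2$ added to the coefficient of $\alpha_t^2$ inside the parentheses.
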